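\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Action-Conditional Conformal Decision Making with\\ Exponentially Small Slack and Optimal Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

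\begin{abstract}
A risk-averse agent who acts on a prediction set by the max-min rule needs the set to cover the label conditionally on the action it induces. \citet{zhu} state such a guarantee for $n$ calibration points, with an excess coverage of order $|\cA|/n$ and no finite-sample bound on utility. We show that their statement can hold only for procedures that always take the same action, and we determine what can replace it. (i)~We give a one-pass algorithm whose action-conditional coverage, for all exchangeable data, is valid up to any prescribed slack $\delta>0$. If empty sets are allowed, $\delta$ also replaces $|\cA|/n$ in the two-sided bound. (ii)~Against a feasible rule with a fixed margin, the algorithm loses utility of order $\sqrt{|\cA|/n}+|\cA|\log(1/\delta)/n$. This rate is optimal, and no high-probability certification method attains it. (iii)~For $\delta=e^{-nr}$ we find the exact limiting utility, for every distribution and all but finitely many $r$. One procedure attains it for all distributions at once.
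\end{abstract}

\section{Introduction}

A hospital that uses a classifier to choose between discharge, medication and further testing is accountable for each choice separately. A low overall error rate is of little use if most errors occur among discharged patients. Testing everyone avoids these errors, but then the classifier contributes nothing. A useful guarantee must therefore hold for each action while giving up little utility.

Let $u(a,y)$ be the utility of action $a\in\cA$ when the label is $y\in\cY$. Given a prediction set $C$ for the label $Y$ of a feature $X$, a risk-averse agent takes the action $A$ maximizing $\min_{y\in C}u(a,y)$. The maximum is its utility certificate. \citet{kiyani} proved that this use of prediction sets is optimal under a marginal safety constraint. \citet{zhu} asked for safety conditional on $A$. Their main finite-sample result (Theorem~4.3) states that their algorithm AC-RAC, run on $n$ calibration points, satisfies
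\begin{equation}\label{eq:source}
1-\alpha\le \PP(Y\in C\mid A=a)\le 1-\alpha+\frac{|\cA|}{(n+1)\,\PP(A=a)},\qquad a\in\cA .
\end{equation}
The lower bound is stated for all exchangeable data, and the upper bound for i.i.d.\ data with continuous scores.

This result cannot be sharpened as it stands, because the lower bound is incorrect. We prove that, for every utility, a procedure satisfying it for all distributions takes one fixed action almost surely. Some slack $\delta/\PP(A=a)$ is unavoidable. We determine how small $\delta$ can be and what it costs.

\textbf{On coverage.} Our algorithm runs one betting account per action and outputs the sum of all the stakes. For any $\delta>0$ and any exchangeable data, its action-conditional coverage is at least $1-\alpha-\delta/\PP(A=a)$. A version that may report the empty set also has coverage at most $1-\alpha$. The width $|\cA|/(n+1)$ in \eqref{eq:source} thus becomes $\delta$, which may be exponentially small, and no continuity or independence is needed. If the agent may overrule the max-min action with probability $|\cA|\delta/\alpha$, coverage is exactly $1-\alpha$ for every action (Theorem~\ref{thm:valid}).

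\textbf{On utility.} For a fixed level and margin, calibrating a feasible rule costs $O(\sqrt{|\cA|/n}+|\cA|\log(1/\delta)/n)$ in expected certificate (Theorem~\ref{thm:rate}). The bound is optimal in all its parameters (Theorem~\ref{thm:lower}). For example, slack $e^{-\sqrt n}$ costs order $n^{-1/2}$. Any method that obtains this slack by certifying its rule with probability $1-\delta$ can be made to lose order $n^{-1/4}$.

\textbf{On the optimal exponent.} Each action has an explicit exponent $r_a(P)$ under the data distribution $P$. With slack $e^{-nr}$, actions with $r_a(P)<r$ are asymptotically unavailable to every procedure (Theorem~\ref{thm:converse}). Our algorithm attains the full population optimum over the actions with $r_a(P)>r$, for every $P$ and without a correct model (Theorem~\ref{thm:exponent}).

\subsection{Related Work}

\paragraph{Conformal prediction and decisions.} \citet{wangdobriban} and \citet{zhengjin} extend the framework of \citet{kiyani} to expected losses and to counterfactual outcomes. Their coverage guarantees average over actions. Conditional coverage is available for prescribed groups \citep{vovk,gibbs} and for selection events determined before the set is built \citep{jinren}. Here, enlarging a set can change the group to which it belongs. The action-conditional formulation, and the observation of this feedback, are due to \citet{zhu}.

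\paragraph{Risk control and selective prediction.} Each action-conditional constraint bounds a non-monotone risk. For one such risk, \citet{angelopoulos} and \citet{aldirawi} obtain slack of order $n^{-1/2}$ up to logarithms, and better bounds under stability or regularity conditions. Lowering the target to absorb the slack would require a rule known to satisfy the constraint strictly, and no such rule exists here. Learn-then-Test \citep{ltt} and related selective certificates \citep{yuliu} give high-probability guarantees; Theorem~\ref{thm:lower} separates our method from all methods of that type. \citet{bh} observed that an error rate conditional on making a discovery cannot be controlled exactly. \citet{wangprefix} prove an impossibility of this kind for selective prediction, by absolute continuity. Theorem~\ref{thm:impossible} is a quantitative form of that argument for arbitrary max-min decisions.

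\paragraph{Betting and error exponents.} We use several known ideas. Controlling a ratio of expectations through a nonnegative wealth is the principle of $\alpha$-investing \citep{foster}. Stakes proportional to wealth go back to \citet{kelly}, and averaging iterates is online-to-batch conversion \citep{cesa}. Retreating to a safer rule when a budget is low appears in conservative bandits \citep{wu}, and our potential argument follows the drift method \citep{neely}. The equality of optimal growth rates and minimal divergences is well studied \citep{honda,ram}, and our converse uses the proof of Stein's lemma \citep{cover}. \citet{vanparys} show that an exponentially small \emph{probability} of failure calls for optimization against a whole Kullback--Leibler ball. We find that an exponentially small \emph{expected} violation costs nothing in the limit until its exponent crosses a threshold.

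\section{Action-Conditional Decision Making with Slack}

The label space $\cY$ and action space $\cA$ are finite, $u$ takes values in $[0,1]$, and $\alpha\in(0,1)$. For nonempty $S\subseteq\cY$ let
\[
\nu(S)=\max_{a\in\cA}\min_{y\in S}u(a,y).
\]
We say that $S$ \emph{induces} the first maximizer in a fixed ordering of $\cA$. We discard actions that no set induces and put $K=|\cA|$. The \emph{default action} $a_0$ is the one induced by $\cY$.

A \emph{rule} $\pi$ assigns to each feature $x\in\cX$ a probability vector $\pi(\cdot\mid x)$ on nonempty sets. Write $\pi_a$ for its restriction to the sets inducing $a$, and $q_a(x)$ for the total weight of $\pi_a(\cdot\mid x)$. For any nonnegative weights $\mu(S\mid x)$, define the \emph{gain}
\[
g(\mu;x,y)=\sum_S\mu(S\mid x)\bigl(\alpha-\one\{y\notin S\}\bigr).
\]
For $(X,Y)\sim P$, set
\[
V(\pi)=\E\sum_S\pi(S\mid X)\nu(S),\qquad G_a(\pi)=\E\, g(\pi_a;X,Y),\qquad p_a=\E\, q_a(X).
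\]
If $C\sim\pi(\cdot\mid X)$ induces $A$, then $G_a(\pi)=\PP(Y\in C,A=a)-(1-\alpha)\PP(A=a)$. For $\cB\subseteq\cA$ containing $a_0$, the population benchmark is
\begin{equation}\label{eq:opt}
\boxed{\;\OPT(P;\cB)=\sup\bigl\{V(\pi):\ G_a(\pi)\ge0\text{ for all }a,\quad p_a=0\text{ for }a\notin\cB\bigr\}.\;}
\end{equation}
With $\cB=\cA$ this is the problem AC-CPO of \citet{zhu}, with randomization allowed.

A \emph{procedure} computes a rule $\hat\pi$ from calibration points $Z_t=(X_t,Y_t)$, $t\le n$. At the test point $Z_{n+1}=(X,Y)$ it draws $C\sim\hat\pi(\cdot\mid X)$ and takes the induced action $A$. This includes full conformal methods. The procedure is \emph{$\delta$-valid} if, for all i.i.d.\ data,
\begin{equation}\label{eq:valid}
\boxed{\;\PP(Y\in C,A=a)\ge(1-\alpha)\,\PP(A=a)-\delta\qquad\text{for all }a\in\cA.\;}
\end{equation}
Our negative results assume only this, while our algorithm satisfies \eqref{eq:valid} for all exchangeable data. Sets are nonempty unless we say otherwise. When the empty set is allowed, it may be reported with any action, since all actions tie on it.

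\subsection{The Envelope of an Action}

A set can be enlarged only so far before its action changes.

\begin{lemma}[Envelope]\label{lem:env}
If $S$ induces $a$, then so does $\bar S=\{y:u(a,y)\ge\nu(S)\}$. Among the sets inducing $a$ there is one, $M_a$, that contains all the others. Moreover, $M_a=\cY$ if and only if $a=a_0$.
\end{lemma}

We call $M_a$ the \emph{envelope} of $a$. It is found by checking the superlevel sets of $u(a,\cdot)$. All proofs are in Appendix~\ref{app}.

\section{Limits of Action-Conditional Prediction Sets}

By Lemma~\ref{lem:env}, every non-default action has a label that is never covered when that action is taken. A finite sample cannot exclude that this label is common.

\begin{theorem}[Necessity of Slack]\label{thm:impossible}
Let $\delta\ge0$. For every $\delta$-valid procedure, with empty sets allowed, every $P$ and every $a\ne a_0$,
\[
\PP(A=a)\le e\,(n+1)\,(1-\alpha)^{-(n+1)}\,\delta .
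\]
In particular, a $0$-valid procedure takes the default action almost surely.
\end{theorem}

\begin{remark}
AC-RAC does take non-default actions, so it violates the lower bound in \eqref{eq:source}. For instance, let $\cA=\cY=\{0,1\}$, $u(0,y)=1/2$ and $u(1,y)=y$, and let the predictive model be the point mass at $1$. Every candidate set of AC-RAC is then $\{1\}$, and so is its output. In the medical experiment of \citet[Table~5]{zhu} it takes all four actions. Their proof conditions on the action fitted with the true test label imputed, which need not be the action induced by the final set. Weakening coverage to the safety event $\{u(A,Y)\ge\nu(C)\}$ does not avoid Theorem~\ref{thm:impossible}: this event is $\{Y\in\bar C\}$, and $\bar C$ also induces $A$.
\end{remark}

Theorem~\ref{thm:impossible} leaves room for an exponentially small slack. To find the exponent, let $\theta_a(x)=P(Y\notin M_a\mid X=x)$ and let $\kl$ denote the Bernoulli Kullback--Leibler divergence. Define $r_{a_0}(P)=\infty$ and
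\begin{equation}\label{eq:ra}
r_a(P)=\E\bigl[\kl(\theta_a(X),\alpha)\,\one\{\theta_a(X)<\alpha\}\bigr],\qquad a\ne a_0 .
\end{equation}

\begin{theorem}[Exponent Converse]\label{thm:converse}
Suppose $\delta_n\to0$ and $n^{-1}\log(1/\delta_n)\to r\in[0,\infty)$. For every sequence of $\delta_n$-valid procedures and every $P$, we have $\PP(A=a)\to0$ whenever $r_a(P)<r$, even if empty sets are allowed. For procedures with nonempty sets,
\[
\limsup_{n\to\infty}\E\,\nu(C)\le\OPT\bigl(P;\{a:r_a(P)\ge r\}\bigr).
\]
\end{theorem}

\section{Action-Conditional Calibration by Betting}\label{sec:alg}

The algorithm starts from a \emph{plan} $\pi$, which is any rule built without the calibration points. One choice is a model-based set $\hat C(\cdot,\boldsymbol\lambda)$ of \citet{zhu}, tuned on training data. The other inputs are a cap $\ell>0$ and betting fractions
\[
b_a:\cX\to\bigl[0,\tfrac1{1-\alpha}\bigr)\qquad\text{with}\qquad \ell\, b_a(x)\le q_a(x).
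\]
Let $\beta_a$ be the weight function that puts $b_a(x)$ on $M_a$ and nothing on other sets.

Each action has an account. Before seeing $Z_t$, it stakes weights $\mu_{t,a}$ on sets inducing $a$, and it then receives their gain on $Z_t$. A poor account bets a fraction of its wealth on the envelope. If this bet is favorable, the wealth grows geometrically, so a tiny initial wealth suffices. A rich account follows the plan. An optional warm-up lets accounts grow on stakes so small that they hardly affect the output.

\begin{algorithm}[h]
\caption{Action-Conditional Betting Calibration (AC-BET)}\label{alg}
\KwIn{level $\alpha$, slack $\delta>0$, plan $\pi$, cap $\ell$, fractions $(b_a)$, number of main rounds $m\in\{1,\dots,n\}$}
Set $k=n-m$, $L_{0,a_0}=\alpha$, and $L_{0,a}=(m+2)\delta$ for $a\ne a_0$\;
\For{$t=1,\dots,n$ and $a\in\cA$, writing $L=L_{t-1,a}$,}{
$\mu_{t,a}=\begin{cases}
L\,\one\{L<\ell/n\}\,\beta_a & \text{if } t\le k\quad\text{(warm-up round)},\\
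\min\{L,\ell\}\,\beta_a & \text{if } t>k,\ L<\ell+1\quad\text{(hedge round)},\\
\pi_a & \text{if } t>k,\ L\ge\ell+1\quad\text{(plan round)}
\end{cases}$\;
$L_{t,a}=L+g(\mu_{t,a};Z_t)$\;
}
\KwOut{$\hat\pi=\frac1{m+2}\sum_{t,a}\mu_{t,a}$, with the remaining probability at each $x$ placed on $\cY$}
\end{algorithm}

The algorithm makes $nK$ updates and does not loop over test labels. Its output is described by two numbers per action, the coefficients of $\pi_a$ and $\beta_a$.

\paragraph{The two-sided version.} An upper bound on coverage requires sets that can miss. In \citet{zhu} this comes from the continuity assumption, under which the sets with $\lambda_a=0$ miss almost surely. We use the empty set to spend the final wealth. Assume $K\delta+1/m\le1-\alpha$. Let $w_t=1/n$ for $t\le k$ and $w_t=1$ for $t>k$, and put
\[
\Gamma_t=1+\sum_{i\le t}w_i+\sum_a\frac{L_{t,a}}{1-\alpha},\qquad
\tau=\min\Bigl\{t\ge0:\ t=n\ \text{ or }\ \Gamma_t>m+2-\frac1{1-\alpha}\Bigr\}.
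\]
At each $x$, add up the stakes $\mu_{t,a}$ with $t\le\tau$, weight $1$ on the report $(a_0,\cY)$, and weight $L_{\tau,a}/(1-\alpha)$ on each report $(a,\emptyset)$. Bring the total to $m+2$ with $(a_0,\cY)$ and $(a_0,\emptyset)$ in proportions $1-\alpha$ and $\alpha$, and divide by $m+2$.

\paragraph{The exact version.} Let $\kappa=(1+(K-1)\delta/\alpha)^{-1}$. With probability $\kappa$, run the two-sided version. For each $a\ne a_0$, with probability $\kappa\delta/\alpha$, report $\cY$ and take action $a$.

\begin{theorem}[Finite-Sample Validity with Arbitrary Slack]\label{thm:valid}
Let $Z_1,\dots,Z_{n+1}$ be exchangeable. For any inputs as above and every action with $\PP(A=a)>0$:
\begin{enumerate}
\item[(i)] AC-BET satisfies $\PP(Y\in C\mid A=a)\ge1-\alpha-\delta/\PP(A=a)$.
\item[(ii)] Its two-sided version satisfies
\[
1-\alpha-\frac{\delta}{\PP(A=a)}\le\PP(Y\in C\mid A=a)\le1-\alpha .
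\]
\item[(iii)] Its exact version satisfies $\PP(Y\in C\mid A=a)=1-\alpha$, and $A$ is a max-min action for $C$ with probability at least $1-K\delta/\alpha$.
\end{enumerate}
For $a=a_0$, parts (i) and (ii) hold without the slack.
\end{theorem}

The exception in (iii) is needed. Suppose a procedure has exact coverage and overrules the max-min action with probability at most $\delta$ under every distribution. Reporting $(a_0,\cY)$ on that event makes it $\delta$-valid, so Theorems~\ref{thm:impossible} and~\ref{thm:converse} limit the actions it can use.

Since $Y\in C$ implies $u(A,Y)\ge\nu(C)$, part (i) gives a guarantee for the decision maker.

\begin{corollary}
For exchangeable data, AC-BET satisfies $\PP(u(A,Y)\ge\nu(C)\mid A=a)\ge1-\alpha-\delta/\PP(A=a)$ whenever $\PP(A=a)>0$.
\end{corollary}

\section{Optimal Utility under Action-Conditional Guarantees}

From now on the data are i.i.d.\ from $P$.

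\subsection{The Finite-Sample Cost of Calibration}

Fix a plan $\pi$, a \emph{margin} $\gamma\in(0,1]$, and \emph{hedges} $h_a:\cX\to[0,1]$ with $h_a\le q_a$. A hedge marks the features at which the envelope is expected to be safe. Define
\[
H_a=\E\bigl[h_a(X)(\alpha-\one\{Y\notin M_a\})\bigr],\qquad
\Delta_a=\max\{0,\,-G_a(\pi),\,\gamma\alpha p_a-H_a\},\qquad \Delta=\sum_a\Delta_a .
\]
For example, with $h_a=q_a$, the defect $\Delta$ vanishes if the plan is feasible and each envelope misses with probability at most $(1-\gamma)\alpha$ given that the plan takes its action. The plan's own constraints may hold with equality. The effective sample size is
\[
N=\alpha\gamma^2n/K .
\]

\begin{theorem}[Finite-Sample Utility]\label{thm:rate}
Run AC-BET with $\delta\le1/n$, $m=n$, $\ell=8/\gamma$ and $b_a=h_a/\ell$. For every $P$,
\begin{equation}\label{eq:rate}
V(\pi)-\E\,\nu(C)\le\frac{16\Delta}{\alpha\gamma}+\frac{16}{\sqrt N}+\frac{80\log(1/\delta)}{N}.
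\end{equation}
For the two-sided version, with the empty set given value $0$, the bound grows by at most $(1-\alpha)^{-1}\bigl(\sum_aG_a(\pi)_++2\Delta+6/\sqrt N+14/N\bigr)$.
\end{theorem}

\begin{remark}
The plan and hedges can be chosen from a finite family $\mathcal H$ by maximizing the empirical version of $V-16\Delta/(\alpha\gamma)$ on $n$ further points. This criterion is a minimum of $3^K$ expectations of functions bounded by $17/(\alpha\gamma)$. By Hoeffding's maximal inequality, the chosen pair is within $\frac{34}{\alpha\gamma}\sqrt{2\log(2\cdot3^K|\mathcal H|)/n}$ of the best criterion value in expectation. With this term added, \eqref{eq:rate} holds against every member of $\mathcal H$.
\end{remark}

The last two terms of \eqref{eq:rate} cannot be improved, whatever constant multiplies the first.

\begin{theorem}[Optimality of the Rate]\label{thm:lower}
Let $\alpha,\gamma\in(0,1/4]$, $K\ge2$, $N\ge1$ and $0<\delta\le n^{-2}$. There are a decision problem with $K$ actions, a plan and hedges for which the following hold.
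\begin{enumerate}
\item[(i)] Let $c\ge1$. If a $\delta$-valid procedure satisfies $V(\pi)-\E\,\nu(C)\le c\Delta/(\alpha\gamma)+R$ for every $P$, then
\[
R\ge\frac{10^{-6}}{c}\min\Bigl\{1,\ \frac1{\sqrt N}+\frac{\log(1/\delta)}N\Bigr\}.
\]
\item[(ii)] Suppose a procedure satisfies $\PP(G_a(\hat\pi)<0)\le\delta$ for every $P$ and $a$. Then, under a distribution with $\Delta=0$,
\[
V(\pi)-\E\,\nu(C)\ge\frac1{80}\min\Bigl\{1,\ \sqrt{\frac{\log(1/\delta)}N}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Attaining the Optimal Exponent}

We now learn all the inputs from a small part of the sample and use most of the rest for the warm-up. No margin or predictive model is assumed.

\begin{theorem}[Universal Optimality]\label{thm:exponent}
Let the $\sigma$-field of $\cX$ be countably generated. Suppose $\delta_n\to0$ and $n^{-1}\log(1/\delta_n)\to r\in[0,\infty)$. There is a sequence of procedures, each an instance of AC-BET with learned inputs, that satisfies \eqref{eq:valid} with slack $\delta_n$ for all exchangeable data and such that, for every $P$,
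\[
\liminf_{n\to\infty}\E\,\nu(C)\ge\OPT\bigl(P;\{a:r_a(P)>r\}\bigr).
\]
\end{theorem}

This matches Theorem~\ref{thm:converse} unless $r$ equals one of the numbers $r_a(P)$. The best limiting utility is therefore a step function of $r$. If $P(\theta_a(X)=\alpha)=0$ for all $a$, no feasible rule uses an action with $r_a(P)=0$. In that case the unrestricted optimum $\OPT(P;\cA)$ is attained for every $r$ below the smallest positive $r_a(P)$. In contrast, Theorem~\ref{thm:lower}(ii) shows that high-probability certification can lose a constant amount for every $r>0$.

\section{Conclusion and Discussion}

Exact action-conditional coverage under the max-min rule forces a constant action. An exponentially small slack is enough to recover the population optimum, and we have identified both its exponent and its finite-sample cost. As in \eqref{eq:source}, our coverage statements average over the calibration sample. They also average over the randomized choice of set, and the output depends on the order of the data. The margin in Theorem~\ref{thm:rate} is an input, which affects utility but not validity. We leave open the behavior at $r=r_a(P)$ and the optimal trade-off for infinite label spaces.

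\appendix
\section{Technical Proofs}\label{app}

A subscript on $\PP$ or $\E$ gives the distribution of the i.i.d.\ data. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\subsection{Proof of Lemma~\ref{lem:env}}

We have $S\subseteq\bar S$. Passing from $S$ to $\bar S$ leaves the worst-case utility of $a$ unchanged and cannot raise that of any other action. Hence $a$ remains the first maximizer. For fixed $a$, the sets $\bar S$ are superlevel sets of $u(a,\cdot)$, so they are nested. The largest is $M_a$. The last claim follows because $M_a$ induces $a$ and $\cY$ induces $a_0$. \qed

\subsection{Proof of Theorem~\ref{thm:impossible}}

Choose $y_a\notin M_a$ and put $\kappa=(1-\alpha)n/(n+1)$. Let $Q$ draw $(X,Y)$ from $P$ and then replace $Y$ by $y_a$ with probability $1-\kappa$. On $\{A=a\}$ we have $C\subseteq M_a$, so
\[
\PP_Q(Y\in C,A=a)\le\kappa\,\PP_Q(A=a).
\]
Validity gives $\PP_Q(A=a)\le(n+1)\delta/(1-\alpha)$. The action does not depend on the test label, $Q\ge\kappa P$, and $Q_X=P_X$. Therefore
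\[
\PP_Q(A=a)\ge\kappa^n\,\PP_P(A=a)\ge e^{-1}(1-\alpha)^n\,\PP_P(A=a).
\]
Combining the two bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

\paragraph{(I) Unavailable actions.} Suppose $r_a(P)<r$ and let $\alpha'\in(\alpha,1)$. Define $Q$ with $Q_X=P_X$ as follows. Where $\theta_a(x)\ge\alpha'$, keep the conditional law of $Y$. Elsewhere, give $\cY\setminus M_a$ probability $\alpha'$ and keep the conditional laws within $M_a$ and within its complement. If $\theta_a(x)=0$, use a fixed point mass on the complement. Then
\[
\KL(P\|Q)=\E\bigl[\kl(\theta_a(X),\alpha')\one\{\theta_a(X)<\alpha'\}\bigr],
\]
which tends to $r_a(P)$ as $\alpha'\downarrow\alpha$, by bounded convergence. Fix $\alpha'$ and $r'$ with $\KL(P\|Q)<r'<r$.

Under $Q$, every subset of $M_a$ misses with probability at least $\alpha'$ at every $x$. Validity gives $\PP_Q(A=a)\le\delta_n/(\alpha'-\alpha)$. Splitting according to the likelihood ratio of the calibration sample,
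\[
\PP_P(A=a)\le\PP_P\Bigl(\sum_{t\le n}\log\frac{dP}{dQ}(Z_t)>nr'\Bigr)+\frac{e^{nr'}\delta_n}{\alpha'-\alpha}.
\]
The first term vanishes by the law of large numbers, and the second because $r'<r$.

\paragraph{(II) The limiting rule.} Let $\bar\pi_n=\E\hat\pi_n$. Then $V(\bar\pi_n)=\E\,\nu(C)$ and $G_a(\bar\pi_n)\ge-\delta_n$. The rules form a bounded, closed, convex subset of a finite power of $L^2(P_X)$, which is therefore weakly sequentially compact. The maps $V$, $G_a$ and $p_a$ are linear and continuous. Take a weak limit along a subsequence attaining the limit superior. It has $G_a\ge0$ for all $a$, and by (I) it has $p_a=0$ whenever $r_a(P)<r$. Its value is thus at most the stated optimum. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Write $s_a(x,y)=g(\beta_a;x,y)=b_a(x)(\alpha-\one\{y\notin M_a\})$. The conditions on $b_a$ give $-1<s_a\le1/\ell$.

\paragraph{(I) Solvency and total weight.} A warm-up or hedge round changes the wealth $L$ to $L+cs_a$ with $0\le c\le L$. A plan round loses at most $1$ from a wealth of at least $\ell+1$. So all accounts stay positive.

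At each $x$, the stake $\mu_{t,a}$ has weight at most $w_tq_a(x)$. Hence round $t$ has total weight at most $w_t$, and $\sum_tw_t\le m+1$. It follows that $\hat\pi$ is a rule and that the remaining probability is at least $1/(m+2)$.

\paragraph{(II) From wealth to coverage.} Let $T\le n$ be a stopping time. The weights $\one\{t\le T\}\mu_{t,a}$ depend only on $Z_1,\dots,Z_{t-1}$. Exchanging $Z_t$ and $Z_{n+1}$ in the $t$-th term gives
\begin{equation}\label{eq:transfer}
\E\sum_{t\le T}g(\mu_{t,a};Z_{n+1})=\E\sum_{t\le T}g(\mu_{t,a};Z_t)=\E L_{T,a}-L_{0,a}.
\end{equation}
Let $\mathcal G_a=\PP(Y\in C,A=a)-(1-\alpha)\PP(A=a)$, and take $T=n$. For $a\ne a_0$,
\[
(m+2)\,\mathcal G_a=\E L_{n,a}-(m+2)\delta\ge-(m+2)\delta .
\]
For $a_0$, the remaining probability on $\cY$ adds at least $\alpha=L_{0,a_0}$ to $(m+2)\mathcal G_{a_0}$, so $\mathcal G_{a_0}\ge0$. This proves (i).

\paragraph{(III) The other versions.} The assumption $K\delta+1/m\le1-\alpha$ gives
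\[
\Gamma_0=\frac{1+(K-1)(m+2)\delta}{1-\alpha}\le m+2 .
\]
Round $t$ raises the total wealth by at most $\alpha w_t$, so $\Gamma_t\le\Gamma_{t-1}+1/(1-\alpha)$. Thus $\Gamma_\tau\le m+2$, and the two-sided version is well defined.

Apply \eqref{eq:transfer} with $T=\tau$. The weight $L_{\tau,a}/(1-\alpha)$ on $(a,\emptyset)$ has gain $-L_{\tau,a}$. The unit weight on $(a_0,\cY)$ has gain $\alpha$, and the filling mixture has gain zero. Therefore $\mathcal G_a=-\delta$ for $a\ne a_0$ and $\mathcal G_{a_0}=0$, which proves (ii). In the exact version, $\mathcal G_a=-\kappa\delta+\alpha\cdot\kappa\delta/\alpha=0$ for $a\ne a_0$, and $\mathcal G_{a_0}=0$. The max-min action is overruled with probability at most $(K-1)\kappa\delta/\alpha$. This proves (iii). \qed

\subsection{The Number of Hedge Rounds}

Theorems~\ref{thm:rate} and~\ref{thm:exponent} both rest on the next lemma. Let $T_a$ be the number of hedge rounds of action $a$, and define
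\[
\rho_a=\E\log(1+s_a(Z_1)),\qquad \sigma_a^2=\E\,g(\pi_a;Z_1)^2,
\]
\[
D_a=\E\max\Bigl\{\log n,\ \log\frac{\ell}{L_{0,a}}-\sum_{t\le k}\log(1+s_a(Z_t))\Bigr\}.
\]

\begin{lemma}\label{lem:hedge}
For i.i.d.\ data, AC-BET satisfies
\begin{equation}\label{eq:loss}
V(\pi)-\E\,\nu(C)\le\frac2m+\sum_ap_a\frac{\E T_a}{m}.
\end{equation}
If $\rho_a>0$, then
\begin{equation}\label{eq:hedge}
\E T_a\le\frac2{\rho_a}\Bigl(1+D_a+\frac{2+\sqrt{2m}\,\sigma_a+m\,G_a(\pi)_-}{\ell}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Counting only plan rounds, $\hat\pi\ge\sum_a\frac{m-T_a}{m+2}\pi_a$. Since $0\le\nu\le1$, this gives \eqref{eq:loss}.

For \eqref{eq:hedge}, let $B=\ell+2+\sigma_a\sqrt{m/2}$ and consider the potential
\[
U(L)=\begin{cases}\ell\log(L/\ell),&0<L\le\ell,\\ B\bigl(1-e^{-(L-\ell)/B}\bigr),&L\ge\ell.\end{cases}
\]
It is continuously differentiable and at most $B$. On $(\ell,\infty)$ it satisfies $0<U'\le1$ and $U''\ge-1/B$.

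In a plan round the wealth stays above $\ell$. By Taylor's theorem, the conditional expected increase of $U$ is at least $-G_a(\pi)_--\sigma_a^2/(2B)$.

In a hedge round the wealth moves from $L$ to $L+cs$, where $c=\min\{L,\ell\}$ and $s=s_a(Z_t)\in(-1,1/\ell]$. Let $\varphi(v)=(1+v)U'(L+cv)$ on this interval. Its logarithmic derivative is
\[
\frac1{1+v}-\frac{c}{L+cv}\quad\text{if }L+cv<\ell,\qquad\qquad \frac1{1+v}-\frac cB\quad\text{if }L+cv>\ell .
\]
Both are nonnegative, because $c(1+v)\le L+cv$ and $c(1+v)\le\ell+1\le B$. So $\varphi$ is nondecreasing, and for either sign of $s$,
\[
U(L+cs)-U(L)=\int_0^s\frac{c\,\varphi(v)}{1+v}\,dv\ge c\,U'(L)\log(1+s).
\]
Since $L<\ell+1$ and $B\ge2$, we have $cU'(L)\ge\ell e^{-1/2}\ge\ell/2$. The conditional expected increase is thus at least $\ell\rho_a/2$.

Finally, an account that reaches $\ell/n$ during the warm-up stays fixed until the warm-up ends. Hence
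\[
L_{k,a}\ge\min\Bigl\{\ell/n,\ L_{0,a}\prod_{t\le k}(1+s_a(Z_t))\Bigr\},
\]
and $\E U(L_{k,a})\ge-\ell D_a$. All terms are integrable, since $\log(1+s_a)$ is bounded above and has positive mean. Summing over the main rounds gives
\[
\frac{\ell\rho_a}2\,\E T_a\le B+\ell D_a+m\,G_a(\pi)_-+\frac{m\sigma_a^2}{2B}.
\]
The last term is at most $\sigma_a\sqrt{m/2}$, which yields \eqref{eq:hedge}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{(I) AC-BET.} We may assume $N>256$, since otherwise the bound is at least $1$. Put $\Lambda=\log(1/\delta)\ge\log n>5.5$. We have $\ell\le\ell/\alpha\le n$, so $\ell/L_{0,a}\le1/\delta$ and $D_a\le\Lambda$ for all $a$.

For $I\in\{0,1\}$ we have $(\alpha-I)^2\le\alpha^2+I$. With Cauchy--Schwarz, this gives
\begin{equation}\label{eq:sigma}
\sigma_a^2\le\alpha^2p_a+\bigl(\alpha p_a-G_a(\pi)\bigr)\le2\alpha p_a+\Delta_a .
\end{equation}
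Thus $\sqrt{2n}\,\sigma_a\le2\sqrt{n\alpha p_a}+n\Delta_a+1/2$.

Suppose $H_a\ge\gamma\alpha p_a/2>0$. Then $\E[h_a(X)\one\{Y\notin M_a\}]\le\alpha p_a$, and so $\E s_a^2\le2\alpha p_a/\ell^2$. Since $|s_a|\le1/8$,
\[
\rho_a\ge\E s_a-\E s_a^2\ge\frac{\alpha\gamma^2p_a}{16}-\frac{\alpha\gamma^2p_a}{32}=\frac{\alpha\gamma^2p_a}{32}.
\]
Now \eqref{eq:hedge} gives
\[
p_a\frac{\E T_a}n\le\frac{84+64\Lambda}{\alpha\gamma^2n}+\frac{16\sqrt{p_a}}{\gamma\sqrt{\alpha n}}+\frac{16\Delta_a}{\alpha\gamma}.
\]
In the remaining case $p_a\le2\Delta_a/(\alpha\gamma)$, and the same bound holds because $T_a\le n$. Insert it in \eqref{eq:loss}. Using $\sum_a\sqrt{p_a}\le\sqrt K$, $2/n\le2/N$ and $86\le16\Lambda$, we obtain \eqref{eq:rate}.

\paragraph{(II) The two-sided version.} The bound \eqref{eq:loss} counts only the value of plan rounds. Stopping at $\tau$ removes at most $(n-\tau)/(n+2)$ of that value. By the definition of $\tau$,
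\[
n-\tau\le\frac{1+\sum_aL_{\tau,a}}{1-\alpha}.
\]
Initially, and after every hedge round, the wealth is at most $(n+2)\delta+\ell+2$. During a run of plan rounds it rises by at most $nG_a(\pi)_+$ plus twice the largest absolute partial sum of $g(\pi_a;Z_t)-G_a(\pi)$, $t\le n$. Doob's $L^2$ inequality gives
\[
\E L_{\tau,a}\le(n+2)\delta+\ell+2+nG_a(\pi)_++4\sqrt n\,\sigma_a .
\]
The extra loss is therefore at most
\[
\frac1{1-\alpha}\sum_a\Bigl(G_a(\pi)_++\frac{\ell+4}n+\frac{4\sigma_a}{\sqrt n}\Bigr).
\]
To finish, note that $K(\ell+4)/n\le12/N$, and that \eqref{eq:sigma} gives $\sum_a4\sigma_a/\sqrt n\le6/\sqrt N+2\Delta+2/N$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $J=K-1$ and $\Lambda=\log(1/\delta)$. The assumptions give $n\ge128$, $\Lambda\ge9.7$ and $\log2\le0.072\Lambda$. We use the bound $\kl(v,v')\le(v-v')^2/(v'(1-v'))$. We also use a standard consequence of the data-processing inequality: for a $[0,1]$-valued statistic $\phi$ of the calibration sample,
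\begin{equation}\label{eq:dp}
\E_P\phi\cdot\log(1/\E_Q\phi)\le n\,\KL(P\|Q)+\log2 .
\end{equation}

\paragraph{(I) Construction.} Let $\cA=\cY=\{0,\dots,J\}$, with $u(0,y)=1/2$ and $u(a,y)=\one\{y=a\}$ for $a\ge1$. For $a\ge1$, the set $\{a\}$ induces $a$ and has value $1$. Every other nonempty set induces $0$ and has value $1/2$.

The features are $0$ and the pairs $(a,i)$ with $1\le a\le J$ and $i\in\{1,2\}$. For $p\le1/J$, give each pair probability $p/2$ and put the rest on $0$. At $X=0$ let $Y=0$. At $X=(a,i)$ let $Y=0$ with probability $\theta_{a,i}$, and $Y=a$ otherwise. The \emph{baseline} has
\[
\theta_{a,1}=\alpha(1-2\gamma),\qquad \theta_{a,2}=\theta^{(0)}:=\alpha(1+2\gamma).
\]
The plan reports $\{a\}$ at $(a,i)$ and $\cY$ at $0$. The hedges are $h_a=\one\{x=(a,1)\}$ and $h_0=\one\{x=0\}$.

Consider the baseline, or any law obtained from it by raising some of the $\theta_{a,2}$. Then $H_a=\gamma\alpha p$ for $a\ge1$, and
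\[
\Delta=\frac p2\sum_{a\ge1}(\theta_{a,2}-\theta^{(0)}).
\]
Let $\phi_a=\hat\pi(\{a\}\mid(a,2))$ and $F_a=\E(1-\phi_a)$. Let $\xi_a$ be the probability of taking action $a$ at a feature other than $(a,1)$ and $(a,2)$. Validity implies $-\delta\le\alpha\gamma pF_a-(1-\alpha)\xi_a$, so $\xi_a\le pF_a/12+4\delta/3$. Since $\PP(A=a)\le p-pF_a/2+\xi_a$,
\begin{equation}\label{eq:regF}
V(\pi)-\E\,\nu(C)=\frac12\sum_{a\ge1}\bigl(p-\PP(A=a)\bigr)\ge\frac p5\sum_{a\ge1}F_a-J\delta .
\end{equation}

\paragraph{(II) The logarithmic term.} Let $P$ be the baseline with $p=\min\{1/J,\ \Lambda/(200\alpha\gamma^2n)\}$. Then $\alpha\gamma p\ge\min\{4/n,\Lambda/(50n)\}\ge1/(6n)$, and hence $p\ge2/n\ge256\delta$.

Obtain $Q$ by raising one $\theta_{a,1}$ to $\theta^{(0)}$. Under $Q$, the set $\{a\}$ has expected gain at most $-2\alpha\gamma$ at every feature. Validity gives
\[
\E_Q\phi_a\le\frac{\delta}{\alpha\gamma p}\le6\sqrt\delta\le e^{-0.3\Lambda}.
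\]
Also $n\KL(P\|Q)\le12.8\,np\alpha\gamma^2\le0.064\Lambda$. By \eqref{eq:dp}, $F_a\ge1/2$ under $P$. Since $\Delta=0$, \eqref{eq:regF} gives $R\ge Jp/11$. Using $J\ge K/2$, we conclude that
\begin{equation}\label{eq:R1}
R\ge\frac{\min\{1,\Lambda/N\}}{4400}\qquad\text{and}\qquad R\ge J\delta .
\end{equation}

\paragraph{(III) The square-root term.} Now let $p=1/J$ and $\eta=N^{-1/2}\le1$. For $j=1,2$, define $\theta^{(j)}$ by adding $j\gamma\eta$ to the log-odds of $\theta^{(0)}$. Then $\theta^{(2)}\le e^{1/2}\theta^{(0)}\le2.5\alpha$. On $[\theta^{(0)},\theta^{(2)}]$ we thus have $3\alpha/8\le v(1-v)\le2.5\alpha$. The quantity $v(1-v)$ is the second derivative of the Bernoulli log-partition function. Therefore
\[
\theta^{(1)}-\theta^{(0)}\ge\tfrac38\alpha\gamma\eta,\qquad \theta^{(2)}-\theta^{(0)}\le5\alpha\gamma\eta .
\]
For the same reason, the geometric mean of the Bernoulli mass functions with parameters $\theta^{(0)}$ and $\theta^{(2)}$ is $\omega$ times the one with parameter $\theta^{(1)}$, where
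\[
1\ge\omega\ge\exp(-1.25\,\alpha\gamma^2\eta^2)\ge1-0.02\eta .
\]

Fix $a$, and fix $\theta_{a',2}\in\{\theta^{(0)},\theta^{(2)}\}$ for $a'\ne a$. For $j=0,2$ let $P_j$ be the law with $\theta_{a,2}=\theta^{(j)}$. Let $P_1=\sqrt{P_0P_2}/W$, where $W=1-p/2+\omega p/2$. Then $1\ge W\ge\omega^{p/2}$, so $W^n\ge\exp(-0.625K/J)\ge1/4$. Write $F^{(j)}$ for $F_a$ under $P_j$. Validity under $P_1$ gives
\[
-\delta\le\frac p{2W}\Bigl(2\alpha\gamma-\omega(\theta^{(1)}-\alpha)(1-F^{(1)})\Bigr).
\]
Since $\delta/(p\alpha\gamma)\le\gamma/(nN)\le0.002\eta$, it follows that
\[
1-F^{(1)}\le\frac{1+0.002\eta}{(1-0.02\eta)(1+3\eta/16)}\le\frac{1+0.002\eta}{1+0.16\eta}\le1-\frac\eta8 .
\]
By Cauchy--Schwarz, $F^{(1)}\le W^{-n}\sqrt{F^{(0)}F^{(2)}}$. Hence $\sqrt{F^{(0)}F^{(2)}}\ge\eta/32$, and for $0<\kappa\le1/2$,
\[
(1-\kappa)F^{(0)}+\kappa F^{(2)}\ge2\sqrt{\kappa(1-\kappa)}\,\frac{\eta}{32}\ge\frac{\sqrt\kappa\,\eta}{24}.
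\]

Draw the parameters $\theta_{a,2}$ independently, equal to $\theta^{(2)}$ with probability $\kappa$ and to $\theta^{(0)}$ otherwise. The average of $\Delta/(\alpha\gamma)$ is at most $2.5\kappa\eta$. Averaging \eqref{eq:regF} and using \eqref{eq:R1},
\[
2R\ge R+J\delta\ge\eta\Bigl(\frac{\sqrt\kappa}{120}-2.5\,c\kappa\Bigr).
\]
Taking $\sqrt\kappa=1/(600c)$ gives $R\ge\eta/(288000c)$. Together with \eqref{eq:R1}, this proves (i).

\paragraph{(IV) High-probability procedures.} Let $P$ be the baseline with $p=1/J$, and now put $\eta=\frac15\min\{1,\sqrt{\Lambda/N}\}$. Obtain $Q$ by raising one $\theta_{a,2}$ by $2\alpha\gamma\eta$. Under $Q$, the event $\{\phi_a>1/(1+\eta)\}$ forces $G_a(\hat\pi)<0$, so it has probability at most $\delta$. We have $n\KL(P\|Q)\le8N\eta^2\le0.32\Lambda$. By \eqref{eq:dp}, the event has probability at most $1/2$ under $P$, and so $F_a\ge\eta/3$.

The procedure is $\delta$-valid because $G_a\ge-1$. Also $J\delta\le\alpha\gamma^2/(nN)\le\eta/1600$. Thus \eqref{eq:regF} bounds the loss below by $\eta/15-\eta/1600\ge\eta/16$, which proves (ii). \qed

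\subsection{Proof of Theorem~\ref{thm:exponent}}

Put $\bar r_n=n^{-1}\log(1/\delta_n)$, $\zeta=1/\log n$, $\varepsilon=n^{-1/4}$ and $m=\lceil n^{3/4}\rceil$. For the finitely many $n$ with $n\le2m$, report $\cY$. Fix a refining sequence of partitions of $\cX$ that generates its $\sigma$-field, the $n$-th having at most $\log n$ cells. Write
\[
\rho_a(b)=\E\log\bigl(1+b(X)(\alpha-\one\{Y\notin M_a\})\bigr).
\]

\paragraph{(I) The procedure.} Empirical quantities refer to the first $m$ points. For $a\ne a_0$, let $b_a$ maximize the empirical $\rho_a(b)$ over cellwise constant $b$ with values in $[0,(1-\zeta)/(1-\alpha)]$. Let $\hat\cB$ consist of $a_0$ and the actions whose maximum is at least $\bar r_n+2\zeta$. Put $b_{a_0}=1$, and reset $b_a=0$ for $a\notin\hat\cB$.

Let $\pi^\circ$ maximize the empirical $V$ among cellwise constant rules that use only actions in $\hat\cB$ and have all empirical $G_a\ge0$. Reporting $\cY$ is feasible, so a maximizer exists. Put $\ell=\zeta(1-\alpha)/K$. The plan $\pi$ is $(1-\zeta)\pi^\circ+\ell\sum_a\beta_a$, with the remaining probability on $\cY$. It satisfies $\ell b_a\le q_a$.

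Run AC-BET with slack $\delta_n$ on the other $n-m$ points, with $m$ main rounds and $k=n-2m$ warm-up rounds. Given the first $m$ points, the others and the test point are exchangeable. So Theorem~\ref{thm:valid} gives the validity claim.

Now let the data be i.i.d.\ from $P$. The expected $\ell_1$ distance between the empirical and true laws of (cell, label) is at most $\sqrt{|\cY|\log n/m}=o(\varepsilon)$. The distance is therefore at most $\varepsilon$ with probability tending to one. We condition on first $m$ points for which this holds, and take $n$ large. All estimates below are uniform over such points.

\paragraph{(II) Calibration loses nothing in the limit.} For every admissible $b$, the logarithm in $\rho_a(b)$ is bounded by $\log\log n$ in absolute value. Empirical and true growth rates thus differ by at most $\varepsilon\log\log n\le\zeta$. Hence $\rho_a\ge\bar r_n+\zeta$ for $a\in\hat\cB\setminus\{a_0\}$, and $\rho_{a_0}=\log(1+\alpha)\ge\zeta$. The weights $\ell\beta_a$ have expected gain $\ell\,\E s_a\ge\ell\rho_a\ge0$, so $G_a(\pi)\ge-\varepsilon$ for all $a$.

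For $a\in\hat\cB\setminus\{a_0\}$ we have
\[
\log(\ell/L_{0,a})\le n\bar r_n\le(n-2m)(\bar r_n+\zeta)\le k\rho_a .
\]
For $a_0$ we have $\log(\ell/L_{0,a_0})\le0\le k\rho_{a_0}$. The sum in the definition of $D_a$ has mean $k\rho_a$ and standard deviation at most $\sqrt n\log\log n$. Therefore $D_a\le\log n+\sqrt n\log\log n$ for all $a\in\hat\cB$. By \eqref{eq:hedge},
\[
\frac{\E T_a}m\le\frac2\zeta\Bigl(\frac{1+D_a}m+\frac{2/m+\sqrt{2/m}+\varepsilon}{\ell}\Bigr)\longrightarrow0 .
\]
Actions outside $\hat\cB$ have $p_a=0$. So \eqref{eq:loss} gives $\E\,\nu(C)\ge V(\pi)-o(1)\ge V(\pi^\circ)-o(1)$.

\paragraph{(III) The available actions are retained.} Let $\cB=\{a:r_a(P)>r\}$ and $a\in\cB\setminus\{a_0\}$. Put $b^*=(\alpha-\theta_a)_+/(\alpha(1-\alpha))$. Where $\theta_a<\alpha$, this bet multiplies wealth by $\theta_a/\alpha$ on a miss and by $(1-\theta_a)/(1-\alpha)$ otherwise. Hence $\rho_a(b^*)=r_a(P)$. By concavity, there is $c\in(0,1)$ with $\rho_a(cb^*)\ge c\,r_a(P)>r$.

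The cell averages of $cb^*$ are admissible for large $n$, and they converge to $cb^*$ almost surely by martingale convergence. Their growth rates converge to $\rho_a(cb^*)$ by bounded convergence. Thus $\cB\subseteq\hat\cB$ for large $n$.

\paragraph{(IV) The plan is nearly optimal.} Let $\pi'$ be feasible for $\OPT(P;\cB)$. After a change on a null set, it uses only actions in $\cB$. Let $\pi''$ pick $a\in\cB$ uniformly, and report $M_a$ if $\theta_a(x)<\alpha$ and $\cY$ otherwise. Each $a\in\cB$ has $P(\theta_a(X)<\alpha)>0$, so $G_a(\pi'')>0$.

For $\kappa\in(0,1)$, the rule $(1-\kappa)\pi'+\kappa\pi''$ uses only $\cB$ and has $G_a>0$ for all $a\in\cB$. Its cell averages, set to $\cY$ on null cells, converge to it in $L^1(P_X)$. For large $n$ they have $G_a>\varepsilon$ for all $a\in\cB$, so by (III) they are feasible in the program defining $\pi^\circ$. It follows that $V(\pi^\circ)\ge V(\pi')-\kappa-o(1)$.

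Combine this with (II) and remove the conditioning to get $\liminf_n\E\,\nu(C)\ge V(\pi')-\kappa$. Letting $\kappa\downarrow0$ and taking the supremum over $\pi'$ completes the proof. \qed

\end{document}
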